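\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Can}{\mathcal{C}}
\newcommand{\Sig}[1]{\mathbf{\Sigma}^0_{#1}}
\newcommand{\Pii}[1]{\mathbf{\Pi}^0_{#1}}
\newcommand{\Del}[1]{\mathbf{\Delta}^0_{#1}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\newenvironment{pf}{\noindent\textbf{Proof.} }{\hfill$\square$\medskip}

\begin{document}
\title{\textbf{A Farkas type Lemma with countably many hidden assumptions: exactly $n+2$ limits in $\R^n$}}
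\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dinh, Goberna and Volle showed that the reverse Farkas Lemma rests on a hidden assumption, namely that the feasible set meets the domain of the objective, and they characterized it by a formula with one level of closures. We determine what happens when countably many domains of proper lower semicontinuous convex functions on $\R^n$ must meet. As a function of the data, under epi-convergence, the truth value of this condition has Baire class exactly $n+2$, whereas for one domain and countably many closed constraints the class is at most $2$. For $n\geq2$, the class is also $n+2$ for deciding whether a linear inequality follows from such a system, even one known to be consistent. We give a dual characterization with $n+2$ nested closures, and show that formulas built from the usual finite-dimensional operations need at least $(n+1)/2$. As an application, we exhibit a countable linear system in $\R^n\times\R^{\N}$ whose set of feasible right-hand sides has class exactly $n+3$.
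\end{abstract}

\textbf{Key words} Convex infinite systems; Farkas Lemma; Existence theorems; Baire classes

\textbf{Mathematics Subject Classification} Primary 90C25; Secondary 90C34; 49N15; 54H05

\section{Introduction}

We study systems of the form
\begin{equation}\label{tau}
\tau:=\{g_k(x)<+\infty,\ k\in\N\},
\end{equation}
where each $g_k$ belongs to $\Gamma(\R^n)$, the set of proper lower semicontinuous (lsc) convex functions on $\R^n$, $n\ge1$. The solution set of $\tau$ is $M(g):=\bigcap_k\dom g_k$, where $g=(g_k)_{k\in\N}$.

These systems are suggested by the note \cite{DGV23} of Dinh, Goberna and Volle, which corrects \cite[Lemma 4]{DGLS07}. Let $\sigma=\{f_i(x)\le0,\ i\in I;\ x\in C\}$ be a closed convex system with solution set $A$ and characteristic cone $K=\cone(\epi\delta_C^*\cup\bigcup_i\epi f_i^*)$, and let $f$ be proper, lsc and convex. Under the \textit{hidden assumption} $A\cap\dom f\neq\emptyset$, the inequality $f\geq s$ holds on $A$ if and only if $(0,-s)\in\overline{\epi f^*+K}$ \cite[Theorem 4.1]{DGV23}. The assumption fails if and only if this closure is a vertical cylinder \cite[Theorem 4.3]{DGV23}.

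As its authors point out, the second result concerns a system in which one constraint set, $\dom f$, need not be closed. Finitely many such sets can be merged by adding the functions. Infinitely many appear as soon as one perturbs the right-hand side instead of the objective: $\{g_k(x)\le t_k,\ k\in\N\}$ is consistent for some $t\in\R^{\N}$ exactly when $\tau$ is consistent. This leads to the following question.

\medskip
(Q) \textit{Can the consistency of $\tau$, and its consequences, be characterized by formulas of the same kind?}
\medskip

To obtain an answer that does not depend on a particular formula, we count passages to the limit. A subset of a metrizable space has \textit{class} $r$ if $r$ is the least integer such that its $0$--$1$ characteristic function is an $r$-fold iterated pointwise limit of sequences of continuous real functions. For countable systems $\sigma$ in $\R^n$, with the topology of epi-convergence on the data, the two properties characterized in \cite{DGV23} have class at most $2$, whatever $n$ is (Remark \ref{remclosed}). We prove that the consistency of $\tau$ has class exactly $n+2$. Each additional variable thus costs one additional limit. The lower bound holds already for domains contained in the unit cube and real analytic conjugates $g_k^*$. It follows that no formula of bounded depth, in the sense of Section 5, answers (Q) in all dimensions.

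Existence theorems that do not depend on the dimension are known for some nonclosed systems, notably for strict linear inequalities \cite{GR06}. Farkas type lemmas for convex data that need not be closed are characterized by closedness criteria in \cite{DGV25}. Certificates whose length grows with the dimension are familiar from facial reduction \cite{BW81,LP18}, from which we borrow the idea of lowering the dimension step by step. Bounds on that length, however, concern one type of certificate. In computable analysis, finding a point in a closed convex set is known to become harder as the dimension grows \cite{LP15,KP19}, but on a finer scale: for closed sets the number of limits stays bounded. We know of no earlier result in which the Baire class of a convex feasibility problem in $\R^n$ grows with $n$.

Section 2 collects the tools. Section 3 constructs the systems that give the lower bound. Section 4 contains the two main results: Theorem \ref{thmfarkas}, an existence theorem and reverse Farkas Lemma for $\tau$, and Theorem \ref{thmexact}, which determines the class. Section 5 applies them to the depth of dual formulas and to infinite linear systems.

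\section{Preliminaries}

We put $\N=\{1,2,\dots\}$, $\R^0=\{0\}$ and $\dim\emptyset=-1$, and write $\Ball$ for the closed unit ball. For $D\subset\R^d$, the symbols $\overline D$, $\ri D$, $\aff D$, $\co D$ and $\cone D$ denote the closure, the relative interior, and the affine, convex and convex conical hulls. The indicator function of $D$ is $\delta_D$, and its polar is $D^-:=\{u:\langle u,x\rangle\le0\ \forall x\in D\}$. The recession cone of a nonempty closed convex set is $D^\infty=(\dom\delta_D^*)^-$. For $g,h\in\Gamma(\R^n)$ one has \cite[Theorems 16.4 and 13.3]{R70}
\begin{gather}
\dom g\cap\dom h\neq\emptyset\ \Longrightarrow\ \epi(g+h)^*=\overline{\epi g^*+\epi h^*},\label{sum}\\
(\epi h^*)^\infty=\epi\delta^*_{\dom h}.\label{rec}
\end{gather}
For a convex cone $K\subset\R^n\times\R$ containing $(0,1)$, let
\[
A(K):=\{x\in\R^n:\langle u,x\rangle\le\beta\ \ \forall(u,\beta)\in K\}.
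\]
By \cite[Corollary 5.1 and Lemma 4.2]{DGV23},
\begin{equation}\label{cone}
A(K)=\emptyset\iff(0,-1)\in\overline K,\qquad A(K)\ne\emptyset\ \Longrightarrow\ \overline K=\epi\delta^*_{A(K)}.
\end{equation}

A sequence $h_\nu$ epi-converges to $h$ if, for each $x$, one has $\liminf h_\nu(x_\nu)\ge h(x)$ for every sequence $x_\nu\to x$, and $h_\nu(x_\nu)\to h(x)$ for some sequence $x_\nu\to x$. This convergence is metrizable on $\Gamma(\R^n)$. We give the data space $\mathcal G_n:=\Gamma(\R^n)^{\N}$ the product topology, and put
\[
\mathcal H_n:=\{g\in\mathcal G_n:M(g)\neq\emptyset\}.
\]
We use three facts \cite[Theorems 7.17, 7.37 and 11.34]{RW98}. Pointwise convergence of finite convex functions to a finite limit implies epi-convergence. The number $\mu(h):=\min(h+\frac12\|\cdot\|^2)$ depends continuously on $h\in\Gamma(\R^n)$. Conjugation is continuous on $\Gamma(\R^n)$.

Let $Z$ be a metrizable space. As usual, $\Sig1$ consists of the open sets, $\Pii r$ of the complements of $\Sig r$ sets, and $\Sig{r+1}$ of the countable unions of $\Pii r$ sets, while $\Del r=\Sig r\cap\Pii r$. A map is $\Sig r$-measurable if preimages of open sets are $\Sig r$. By the Lebesgue--Hausdorff theorem \cite[24.3 and 24.10]{K95},
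\begin{equation}\label{LH}
H\subset Z\text{ has class at most }r\iff H\in\Del{r+1}.
\end{equation}
For every $r\geq1$, the Cantor space $\Can:=\{0,1\}^{\N}$ has a $\Pii r$ subset that is not $\Sig r$ \cite[22.4]{K95}.

For a set-valued map $E:Z\rightrightarrows\R^d$, whose values may be empty, we write $E^{-1}(U):=\{z:E(z)\cap U\neq\emptyset\}$. Operations on such maps are performed pointwise. A closed-valued map $F$ has \textit{rank} $r$ if $F^{-1}(Q)\in\Pii r$ for every compact $Q$. It has \textit{strong rank} $r$ if, in addition, $F^{-1}(U)\in\Sig r$ for every open $U$. A countable union of maps of rank $r$ is said to have \textit{$\sigma$-rank} $r$. No minimality of $r$ is implied in these three notions. A map with closed graph has rank $1$.

\begin{lemma}\label{lemcalc}
The following statements hold:\newline
$\mathrm{(i)}$ Rank $r$ is preserved by countable intersections, finite unions, finite products, and preimages under continuous maps between Euclidean spaces.\newline
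$\mathrm{(ii)}$ If $F$ has rank $r$ and $p_0,\dots,p_j:Z\to\R^d$ are $\Sig r$-measurable, then $z\mapsto\ell_z^{-1}(F(z))$ has rank $r$, where $\ell_z(t):=p_0(z)+\sum_{i=1}^jt_i(p_i(z)-p_0(z))$, $t\in\R^j$.\newline
$\mathrm{(iii)}$ $\sigma$-rank $r$ is preserved by countable unions, finite intersections, finite products, and continuous images and preimages. A convex-valued map of $\sigma$-rank $r$ is the union of an increasing sequence of compact convex-valued maps of rank $r$.\newline
$\mathrm{(iv)}$ If $E$ has $\sigma$-rank $r$, then $E^{-1}(U)\in\Sig{r+1}$ for every open $U$.\newline
$\mathrm{(v)}$ If $E^{-1}(U)\in\Sig r$ for every open $U$, then $\overline E$ and $E^-$ have rank $r+1$.
\end{lemma}

\begin{pf}
A closed-valued map $F$ has rank $r$ if and only if
\begin{equation}\label{rect}
(Z\times\R^d)\setminus\gph F=\bigcup_{\nu\in\N}Z_\nu\times U_\nu,\quad\text{with }Z_\nu\in\Sig r\text{ and }U_\nu\text{ open}.
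\end{equation}
For necessity, let $U_\nu$ run through the rational open balls and take $Z_\nu=Z\setminus F^{-1}(\overline{U_\nu})$. For sufficiency, note that $F(z)$ misses a compact set $Q$ exactly when $z$ belongs to finitely many $Z_\nu$ whose companions $U_\nu$ cover $Q$.

(i) Use the definition for unions and \eqref{rect} for the other operations.

(ii) One has $\ell_z(t)\notin F(z)$ if and only if $z\in Z_\nu$ and $\ell_z(\overline V)\subset U_\nu$ for some $\nu$ and some rational open ball $V\ni t$. The inclusion is an open condition on $(p_0(z),\dots,p_j(z))$, so \eqref{rect} applies.

(iii) Let $F$ have rank $r$, let $\varphi$ be continuous and let $N\in\N$. The map $\varphi(F\cap N\Ball)$ has rank $r$, since it meets $Q$ exactly when $F$ meets $N\Ball\cap\varphi^{-1}(Q)$. With (i), this gives the first assertion. If $\bigcup_mF_m$ is convex-valued, take $\co((F_1\cup\dots\cup F_m)\cap m\Ball)$. By Carath\'eodory's theorem, this is a continuous image of the product of a simplex and $d+1$ bounded maps of rank $r$.

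(iv) Open sets are countable unions of compact sets.

(v) One has $x\notin\overline{E(z)}$ if and only if $z\notin E^{-1}(U)$ for some rational open ball $U\ni x$. One has $u\notin E(z)^-$ if and only if there are rational open balls $V\ni u$ and $U$ with $\langle\cdot,\cdot\rangle>0$ on $V\times U$ and $z\in E^{-1}(U)$. Apply \eqref{rect}.
\end{pf}

The next lemma adapts a device from computable analysis: cut a convex set with rational affine subspaces until a single point is left (see \cite{LZ08} and \cite[proof of Theorem 18]{KP19}).

\begin{lemma}\label{lemsel}
Let $F:Z\rightrightarrows\R^d$ be convex-valued of rank $r$, and let $0\le j\le d$. Then $\{z:\dim F(z)\ge j\}\in\Sig{r+1}$. Moreover, $\{z:\dim F(z)=j\}$ is a countable union of $\Pii{r+1}$ sets, on each of which there are $\Sig r$-measurable maps $p_0,\dots,p_j$ such that $p_0(z),\dots,p_j(z)$ are affinely independent points of $F(z)$.
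\end{lemma}

\begin{pf}
Choose a coordinate projection $\pi:\R^d\to\R^j$, affinely independent $q_0,\dots,q_j\in\Q^j$, and $N\in\N$. Put $Q_i:=\pi^{-1}(q_i)\cap N\Ball$ and $Y':=\bigcap_iF^{-1}(Q_i)\in\Pii r$. A convex set has dimension at least $j$ if and only if one of its coordinate projections to $\R^j$ has an interior point. So the countably many sets $Y'$ have union $\{\dim F\ge j\}$.

On the $\Pii{r+1}$ set $Y'\setminus\{\dim F\ge j+1\}$, the map $\pi$ is injective on $\aff F(z)$. Hence $F(z)\cap Q_i$ is a single point $p_i(z)$. For $U$ open, $p_i(z)\in U$ if and only if $z\notin F^{-1}(Q_i\setminus U)$.
\end{pf}

\section{A family of counterexamples}

Fix a bijection $(k,m)\mapsto[k,m]$ from $\N^2$ onto $\N$. Define $J:\Can\to\Can$ and $e:\Can\to[0,1]$ by
\[
(Jy)(k)=1\iff y([k,m])=0\ \text{ for all }m,\qquad e(y):=\sum_{k\in\N}2^{-k}y(k).
\]
The map $J$ is a topological form of the Turing jump, and the following property is standard.

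\begin{lemma}\label{lemjump}
Let $r\ge0$ and let $V_k$, $k\in\N$, be $\Pii r$ subsets of $\Can$ (clopen if $r=0$). There is a continuous $\varphi:\Can\to\Can$ such that $(J^r\varphi(z))(k)=1$ if and only if $z\in V_k$.
\end{lemma}

\begin{pf}
For $r=0$ the condition defines $\varphi$. If $V_k\in\Pii{r+1}$, write $\Can\setminus V_k=\bigcup_mV'_{[k,m]}$ with $V'_l\in\Pii r$, and take the map associated with $(V'_l)_{l\in\N}$.
\end{pf}

Call a family $(g^z)_{z\in\Can}$ in $\mathcal G_n$ \textit{regular} if every $\dom g^z_k$ lies in $[0,1]^n$, every $(g_k^z)^*$ is real analytic on $\R^n$, and $z\mapsto(g_k^z)^*(u)$ is continuous for all $k$ and $u$. By the facts recalled in Section 2, $z\mapsto g^z$ is then continuous.

The next proposition makes each of $d$ coordinates perform one application of $J$. The main point is that taking convex hulls creates no spurious solutions.

\begin{proposition}\label{propcode}
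Let $d,p\ge0$ and $n=1+d+p$. Let $T_k\subset\Can\times[0,1]^p$, $k\in\N$, be $F_\sigma$ sets whose sections $T_k(y)$, $y\in\Can$, are convex. There is a regular family in $\mathcal G_n$ such that
\[
M(g^z)=\{(0,\xi(z))\}\times\bigcap_{k\in\N}T_k(J^dz),\qquad\text{where }\xi(z):=\big(e(Jz),\dots,e(J^dz)\big).
\]
\end{proposition}

\begin{pf}
\textit{Step 1: the sets.} Let $\Lambda:=\Can^d\times[0,1]^p$. For $\lambda=(y_1,\dots,y_d,t)\in\Lambda$ put $w(\lambda):=(e(y_1),\dots,e(y_d),t)$. Let $R_k$ be the set of pairs $(z,\lambda)\in\Can\times\Lambda$ which satisfy, with $y_0:=z$,
\begin{itemize}
\item[(a)] $y_i(l)\le(Jy_{i-1})(l)$ for $1\le i\le d$ and all $l$;
\item[(b)] $y_i(l)\ge(Jy_{i-1})(l)$ for $1\le i\le d$ and $l\le k$;
\item[(c)] $t\in T_k(y_d)$.
\end{itemize}
Since $\{y:(Jy)(l)=1\}$ is closed, (a) is a closed condition and (b) is an open one. So $R_k$ is $F_\sigma$. We claim that
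\begin{equation}\label{key}
\bigcap_k\co w(R_k(z))=\{\xi(z)\}\times\bigcap_kT_k(J^dz).
\end{equation}
The inclusion $\supset$ follows by taking $\lambda=(Jz,\dots,J^dz,t)$.

Let $x$ belong to the left-hand side. For each $k$, write $x$ as a convex combination, with positive weights, of the points $w(\lambda)$ with $\lambda$ in a finite set $\Lambda_k\subset R_k(z)$. We show by induction on $i$ that $y_i=J^iz$ for all $\lambda\in\bigcup_k\Lambda_k$. This holds for $i=0$. If it holds for $i-1$, then (a) and (b) give
\[
y_i\le J^iz\quad\text{and}\quad e(J^iz)-2^{-k}\le e(y_i)\le e(J^iz)\qquad\text{for all }\lambda\in\Lambda_k.
\]
Averaging and letting $k\to\infty$, we get $x_i=e(J^iz)$. Since the weights are positive, this forces $e(y_i)=e(J^iz)$ for every $\lambda$ in every $\Lambda_k$. Together with $y_i\le J^iz$, it gives $y_i=J^iz$, which completes the induction. The first $d$ coordinates of $x$ thus form $\xi(z)$. By (c), the last $p$ form a convex combination of points of $T_k(J^dz)$, for each $k$. This proves \eqref{key}.

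\textit{Step 2: continuous dependence.} Write $R_k=\bigcup_mR_{k,m}$ with $R_{k,m}$ closed. Choose continuous functions $\rho_{k,m}:\Can\times\Lambda\to[0,1]$ with zero set $R_{k,m}$, and define
\begin{gather*}
v_{k,m}(z,\lambda):=(\rho_{k,m}(z,\lambda),w(\lambda))\in[0,1]^n,\\
h_k^z(u):=\sup\{\langle u,v_{k,m}(z,\lambda)\rangle-m:\ m\in\N,\ \lambda\in\Lambda\}.
\end{gather*}
The function $h_k^z$ is convex and $1$-Lipschitz for $\|\cdot\|_1$, and $h^z_k(0)=-1$. Only the indices $m\le1+\|u\|_1$ matter in the supremum, and $\Lambda$ is compact, so $h_k^z(u)$ is continuous in $z$. We claim that
\begin{equation}\label{domain}
\dom(h_k^z)^*=\co\{v_{k,m}(z,\lambda):m\in\N,\ \lambda\in\Lambda\}.
\end{equation}
Indeed, $\epi(h_k^z)^*$ is the closed convex hull of the pairs $(v_{k,m}(z,\lambda),\beta)$ with $\beta\ge m$, which gives $\supset$. Conversely, by Carath\'eodory's theorem, each $x\in\dom(h_k^z)^*$ is a limit of convex combinations
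\[
\sum_{i=0}^{n+1}\alpha_i^\nu\,v_{k,m_i^\nu}(z,\lambda_i^\nu)\qquad\text{with}\qquad\sup_\nu\sum_{i=0}^{n+1}\alpha_i^\nu m_i^\nu<+\infty.
\]
Along a subsequence, $\alpha_i^\nu$ and $\lambda_i^\nu$ converge, and each $m_i^\nu$ is constant or tends to infinity. In the latter case $\alpha_i^\nu\to0$, and the corresponding term vanishes in the limit. This proves \eqref{domain}. As $\rho_{k,m}\ge0$, it follows that
\[
\dom(h_k^z)^*\cap(\{0\}\times\R^{n-1})=\{0\}\times\co w(R_k(z)).
\]
Let $h_0^z$ be the support function of $\{0\}\times[0,1]^{n-1}$. By \eqref{key}, $\bigcap_{k\ge0}\dom(h_k^z)^*$ is the required set.

\textit{Step 3: smoothing.} Let $\tilde h_k^z$ be the convolution of $h_k^z$ with the standard Gaussian density. It is convex and real analytic, and its values are continuous in $z$ by dominated convergence. The Lipschitz bound gives $|\tilde h_k^z-h_k^z|\le n$, so the two conjugates have the same domain. Take $g_{k+1}^z:=(\tilde h_k^z)^*$ for $k\ge0$.
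\end{pf}

\begin{theorem}[Lower bound]\label{thmlower}
Let $n\ge1$ and let $V$ be a $\Pii{n+2}$ subset of $\Can$.\newline
$\mathrm{(i)}$ There is a regular family in $\mathcal G_n$ such that $M(g^z)\neq\emptyset$ if and only if $z\in V$.\newline
$\mathrm{(ii)}$ If $n\ge2$, there is a regular family in $\mathcal H_n$ such that $x_n\le0$ holds on $M(g^z)$ if and only if $z\in V$.
\end{theorem}

\begin{pf}
The sets $W_k:=\{y\in\Can:(Jy)([k,m])=1\text{ for some }m\}$ are $F_\sigma$. Given $\Pii{d+1}$ sets $V_l$, $l\in\N$, Lemma \ref{lemjump} provides a continuous $\varphi$ such that
\begin{equation}\label{W}
J^d\varphi(z)\in W_k\iff z\in\bigcup_mV_{[k,m]}.
\end{equation}
In both parts we take the family $(g^{\varphi(z)})_{z\in\Can}$, where $(g^z)_{z\in\Can}$ is given by Proposition \ref{propcode}.

(i) Let $d=n-1$ and $p=0$. Write $V=\bigcap_k\bigcup_mV_{[k,m]}$ with $V_l\in\Pii{d+1}$, and take $T_k=W_k$. The conclusion follows from \eqref{W}.

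(ii) Let $d=n-2$ and $p=1$. Write $\Can\setminus V$ as an increasing union of $\Pii{d+3}$ sets $V^N=\bigcap_j\bigcup_mV_{[[N,j],m]}$, with $V_l\in\Pii{d+1}$. For $k=[N,j]$ take
\[
T_k:=(\Can\times[0,1/N])\cup(W_k\times[0,1]).
\]
By \eqref{W}, $\bigcap_kT_k(J^d\varphi(z))=[0,a(z)]$, where $a(z):=\inf(\{1\}\cup\{1/N:z\notin V^N\})$. This interval is never empty, and $a(z)=0$ if and only if $z\in V$.
\end{pf}

\section{The hidden assumption revisited}

We first show that the results of \cite{DGV23} extend to $\tau$ if their construction is iterated. Define
\begin{equation}\label{Kr}
K_0:=\{0\}\times\R_+,\qquad K_{r+1}:=\bigcup_{k\in\N}\Big(\overline{K_r+\epi g_1^*+\dots+\epi g_k^*}\Big)^\infty.
\end{equation}
The union is increasing in $k$, so $K_{r+1}$ is a convex cone containing $K_r$.

\begin{theorem}[Existence theorem and stable reverse Farkas Lemma for $\tau$]\label{thmfarkas}
Let $g\in\mathcal G_n$. The following statements hold:\newline
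$\mathrm{(i)}$ $\tau$ is consistent if and only if $(0,-1)\notin\overline{K_{n+1}}$.\newline
$\mathrm{(ii)}$ Let $f\in\Gamma(\R^n)$ satisfy $\emptyset\ne M(g)\subset\dom f$ (the inclusion holds when $f$ is listed among the $g_k$). Then, for all $(x^*,s)\in\R^n\times\R$,
\[
\big[\,f(x)-\langle x^*,x\rangle\ge s\ \ \forall x\in M(g)\,\big]\iff(x^*,-s)\in\overline{\epi f^*+K_{n+1}}.
\]
\end{theorem}

\begin{pf}
Put $A_r:=A(K_r)$ and $G_k:=\bigcap_{j\le k}\dom g_j$. Fix $r$ and $k$, and let $E$ be the closed set in parentheses in \eqref{Kr}.

If $A_r\cap G_k\neq\emptyset$, then \eqref{sum} and \eqref{cone} give $E=\epi(\delta_{A_r}+g_1+\dots+g_k)^*$. So $A(E^\infty)=\overline{A_r\cap G_k}$ by \eqref{rec}. If $A_r\cap G_k=\emptyset$, we argue as in \cite[Theorem 4.3]{DGV23}. For every $x$,
\[
\delta_E^*(x,-1)=\delta_{A_r}(x)+g_1(x)+\dots+g_k(x)=+\infty.
\]
Hence $(0,-1)\in(\dom\delta_E^*)^-=E^\infty$ and $A(E^\infty)=\emptyset$. Consequently
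\[
A_0=\R^n,\qquad A_{r+1}=\bigcap_k\overline{A_r\cap G_k},\qquad\overline{M(g)}\subset A_{r+1}\subset A_r.
\]

Suppose that $\dim A_{r+1}=\dim A_r\ge0$ for some $r\le n$. Then $A_{r+1}$ and $\overline{A_r\cap G_k}$ have the same affine hull, so $\ri A_{r+1}\subset\ri(A_r\cap G_k)\subset G_k$ for all $k$. Thus $A_{r+1}=\overline{M(g)}$. If there is no such $r$, then $A_{n+1}=\emptyset$. In both cases $A_{n+1}=\overline{M(g)}$, and (i) follows from \eqref{cone}.

In (ii), $f$ is continuous along the segment joining a point of $\ri M(g)$ to any point of $\overline{M(g)}$ \cite[Corollary 7.5.1]{R70}. So the inequality holds on $M(g)$ if and only if it holds on $A_{n+1}$, that is, if and only if $(x^*,-s)\in\epi(f+\delta_{A_{n+1}})^*$. Now apply \eqref{sum} and \eqref{cone}.
\end{pf}

Applying Lemma \ref{lemcalc} to \eqref{Kr} charges two limits to each dimension. To match Theorem \ref{thmlower} we need a finer argument. Its idea is that, when only one dimension is lost, the new hyperplane carries a facet of one of the data sets and can be read off from that set at a lower cost.

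\begin{proposition}\label{propupper}
Let $Z$ be metrizable, let $r\ge1$, and let $D_k:Z\rightrightarrows\R^d$, $k\in\N$, be convex-valued. Put $S:=\bigcap_kD_k$ and $H:=\{z:S(z)\ne\emptyset\}$.\newline
$\mathrm{(i)}$ If $d\ge0$ and each $D_k$ has $\sigma$-rank $r$, then $H\in\Del{r+d+3}$.\newline
$\mathrm{(ii)}$ If $d\ge1$ and each $D_k$ is the union of an increasing sequence $(P_{k,m})_m$ of compact convex-valued maps of strong rank $r$, then $H\in\Del{r+d+2}$.
\end{proposition}

\begin{pf}
For $d=0$, $H=\bigcap_kD_k^{-1}(\R^0)\in\Pii{r+2}$, so (i) holds. For $d\ge1$, Lemma \ref{lemcalc}(iii) and (iv) show that (ii), with $r+1$ in place of $r$, implies (i). It therefore suffices to prove (ii) in dimension $d\ge1$, assuming (i) in all smaller dimensions, for all $Z$ and $r$.

Let $s:=r+d+2$. Since $s\ge r+3$, finite Boolean combinations of $\Sig{r+2}$ sets are $\Sig s$. Call $Y\subset Z$ \textit{settled} if $Y\cap H$ and $Y\setminus H$ are both $\Sig s$. We must cover $Z$ by countably many settled sets. A set $Y\in\Sig s$ is settled in each of the following situations.
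\begin{itemize}
\item[(A)] There are $\Sig{r'}$-measurable maps $p_0,\dots,p_j$ on $Y$ with $S\subset\aff\{p_0,\dots,p_j\}$, where $r'\ge r$ and $r'+j\le r+d-1$.
\item[(B)] There is a convex-valued map $F'$ of rank $r+1$ on $Y$ with $S\subset\aff F'$ and $\dim F'\le d-2$.
\end{itemize}
In case (A), $j<d$, and the maps $z\mapsto\ell_z^{-1}(D_k(z))$ of Lemma \ref{lemcalc}(ii) have $\sigma$-rank $r'$. By (i), $Y\cap H$ is $\Del{r'+j+3}$ relative to $Y$, and $r'+j+3\le s$. In case (B), the set $\{F'=\emptyset\}$ is relatively $\Pii{r+2}$ and misses $H$. Lemma \ref{lemsel} covers the rest of $Y$ by relatively $\Pii{r+2}$ sets to which (A) applies with $r'=r+1$.

\textit{Step 1: reduction to a hyperplane.} By Lemma \ref{lemcalc}(i) and (v), $F:=\bigcap_k\overline{D_k}$ has rank $r+1$. The set $\{\dim F\le d-2\}$ is settled by (B). The set $\{\dim F=d\}$ is settled because it is contained in $H$: indeed $\inte F\subset\inte\overline{D_k}\subset D_k$ for all $k$.

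By Lemma \ref{lemsel}, it remains to treat a set $Y\in\Pii{r+2}$ on which $L:=\aff F$ is a hyperplane spanned by $\Sig{r+1}$-measurable points $p_0,\dots,p_{d-1}\in F$. Their barycenter $c$ lies in $\ri F$. One has $x\notin L$ exactly when $x,p_0,\dots,p_{d-1}$ are affinely independent. This is an open condition, so $L$ has rank $r+1$ on $Y$ by \eqref{rect}.

Let $Y_k:=\{z\in Y:c(z)\notin\inte D_k(z)\}$. One has $c\in\inte D_k$ if and only if $c$ is interior to a simplex with rational vertices in $D_k$, so $Y_k$ is $\Pii{r+1}$ relative to $Y$. The set $Y\setminus\bigcup_kY_k$ is $\Pii{r+2}$ and contained in $H$, hence settled.

Fix $k$ and let $z\in Y_k$. Some closed half-space contains $D_k(z)$ and has $c(z)$ on its boundary. Since $c(z)\in\ri F(z)$ and $F(z)\subset\overline{D_k(z)}$, that boundary contains $F(z)$. Thus
\begin{equation}\label{side}
D_k(z)\text{ lies in a closed half-space bounded by }L(z).
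\end{equation}

\textit{Step 2: small faces.} The maps $P'_m:=P_{k,m}\cap L$ have rank $r+1$ on $Y_k$, they increase with $m$, and their union contains $S$. For $m\in\N$ and $-1\le j\le d-2$, the set
\[
\{z\in Y_k:\ \dim P'_m(z)\ge j,\ \ \dim P'_{m'}(z)\le j\text{ for all }m'\}
\]
is the intersection of a $\Sig{r+2}$ set and a $\Pii{r+2}$ set. On it $S\subset\aff P'_m$, so it is settled by (B). We are left with the points $z\in Y_k$ at which $\dim P'_m(z)=d-1$ for some $m$.

\textit{Step 3: facets.} Choose $m,N\in\N$, an index $i\le d$, a sign $\varepsilon$, and affinely independent $q_0,\dots,q_{d-1}\in\Q^{d-1}$. There are countably many choices. Write $P:=P_{k,m}$, let $\pi$ delete the $i$-th coordinate, and put
\[
O:=\{z\in Z:\ P(z)\subset N\Ball,\ \ q_0,\dots,q_{d-1}\in\inte\pi(P(z))\}.
\]
The first condition is $\Pii r$, and the second can be tested with rational simplices, so $O\in\Sig{r+1}$. For $z\in O$, let $a_l(z)$ be the point of $P(z)\cap\pi^{-1}(q_l)$ that maximizes $\varepsilon x_i$, and let $\theta_l(z)$ be the maximum.

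We check that $\theta_l$, and hence $a_l$, is $\Sig r$-measurable on $O$. First, $\theta_l(z)<\beta$ if and only if $P(z)$ misses the compact set $\{x\in N\Ball:\pi x=q_l,\ \varepsilon x_i\ge\beta\}$. Second, $\theta_l(z)>\beta$ if and only if $P(z)$ meets each of some $d$ rational open balls $U_1,\dots,U_d\subset\{x:\varepsilon x_i>\beta\}$ with the property that
\[
q_l\in\co\{\pi u_1,\dots,\pi u_d\}\quad\text{for all }(u_1,\dots,u_d)\in U_1\times\dots\times U_d.
\]
Sufficiency follows from the convexity of $P(z)$. For necessity, take $d$ points of $P(z)$ whose projections are the vertices of a simplex with $q_l$ in its interior. Contract them towards $a_l(z)$ until they satisfy $\varepsilon x_i>\beta$, and surround them by small rational balls. Since $P$ has strong rank $r$, both conditions are $\Sig r$.

The set $\{z\in Y_k\cap O:a_l(z)\in L(z)\text{ for all }l\}$ is $\Sig s$, because the last condition is a closed condition on $\Sig{r+1}$-measurable points. On this set the $a_l$ span $L\supset S$. So it is settled by (A), with $r'=r$ and $j=d-1$.

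These sets cover the remaining points. Let $z\in Y_k$ and $\dim P'_m(z)=d-1$. Choose $i$ such that the $i$-th axis is not parallel to $L(z)$, choose the $q_l$ in the interior of $\pi(P'_m(z))$, and take $N$ large. By \eqref{side}, for one of the two signs all the points $a_l(z)$ lie in $L(z)$.
\end{pf}

\begin{theorem}[The exact number of limits]\label{thmexact}
Let $n\ge1$. The following statements hold:\newline
$\mathrm{(i)}$ The set $\mathcal H_n$ of consistent systems has class exactly $n+2$ in $\mathcal G_n$.\newline
$\mathrm{(ii)}$ For every $f\in\Gamma(\R^n)$ and $s\in\R$, the set $\{g\in\mathcal G_n:f\ge s\text{ on }M(g)\}$ has class at most $n+2$.\newline
$\mathrm{(iii)}$ If $n\ge2$, the set $\{g\in\mathcal H_n:x_n\le0\text{ on }M(g)\}$ has class exactly $n+2$ in the space $\mathcal H_n$.
\end{theorem}

\begin{pf}
For $h\in\Gamma(\R^n)$ and $m\in\N$, let
\[
P_m(h):=\{x:h(x)+\tfrac12\|x\|^2\le\mu(h)+m\}.
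\]
These sets are compact and convex, and they increase to $\dom h$. The graph of $P_m$ is closed. If $P_m(h)$ meets an open set $U$, then moving towards the minimizer gives a point of $U$ at which the inequality is strict. By the definition of epi-convergence and the continuity of $\mu$, $P_m(h')$ then meets $U$ for all $h'$ near $h$. So $P_m$ has strong rank $1$. Proposition \ref{propupper}(ii) gives $\mathcal H_n\in\Del{n+3}$, and the class of $\mathcal H_n$ is at most $n+2$ by \eqref{LH}.

Statement (ii) is trivial if $\inf f\ge s$. Otherwise, the function $g_0$ equal to $-\log(s-f)$ where $f<s$, and to $+\infty$ elsewhere, belongs to $\Gamma(\R^n)$. The set in (ii) is the preimage of $\mathcal G_n\setminus\mathcal H_n$ under the continuous map $g\mapsto(g_0,g_1,g_2,\dots)$. This proves (ii) and the upper bound in (iii).

Finally, take a $\Pii{n+2}$ set $V\subset\Can$ that is not $\Sig{n+2}$. By Theorem \ref{thmlower}, $V$ is a continuous preimage of the set in (i), and also of the set in (iii) when $n\geq2$. Neither set is therefore $\Del{n+2}$, and \eqref{LH} gives the lower bounds.
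\end{pf}

\begin{remark}\label{remclosed}
Consider the setting of \cite{DGV23} in $\R^n$ with $I=\N$, the data being $(f,\delta_C,f_1,f_2,\dots)\in\mathcal G_n$. For $N\in\N$ and $\beta\in\R$, the condition that $A\cap N\Ball$ contains a point with $f\le\beta$ is closed. Hence the hidden assumption is an $F_\sigma$ condition, and ``$f\ge s$ on $A$'' is a $G_\delta$ condition. Both have class at most $2$ for every $n$. The growth in Theorem \ref{thmexact} is thus caused by the presence of infinitely many nonclosed constraints.
\end{remark}

\section{Applications}

We first return to (Q). Consider maps that assign to each $g\in\mathcal G_n$ a subset of a Euclidean space, the space depending only on the map. Call \textit{elementary} the following operations: countable unions, finite intersections, finite products, and images and preimages under continuous maps between Euclidean spaces. They generate sums, convex hulls and convex conical hulls.

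Let $\mathcal E_0$ be the family generated by elementary operations from the maps $g\mapsto\epi g_k$, the maps $g\mapsto\epi g_k^*$, and the constant closed sets. Let $\mathcal E_{q+1}$ be generated by elementary operations from $\mathcal E_q$ and all maps
\[
\bigcap_{j\in\N}\overline{E_j}\quad\text{and}\quad E^-,\qquad\text{where }E,E_j\in\mathcal E_q.
\]
A \textit{criterion of depth} $q\ge1$ is a finite Boolean combination of statements $\overline{E(g)}\subset\overline{E'(g)}$ with $E,E'\in\mathcal E_{q-1}$. Such criteria can express that a set is nonempty, that it or its closure contains a given point, or that two closures coincide. For countable systems in $\R^n$, the conditions in \cite[Theorems 4.1 and 4.3]{DGV23} are criteria of depth $1$.

\begin{proposition}[No criterion of bounded depth]\label{propdepth}
The consistency of $\tau$ is characterized on $\mathcal G_n$ by a criterion of depth $n+2$, and by no criterion of depth smaller than $(n+1)/2$. For $n\ge2$, the same lower bound holds for any criterion that decides, for all consistent $\tau$, whether $x_n\le0$ is a consequence of $\tau$.
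\end{proposition}

\begin{pf}
For a nonempty convex set $E$ one has $(\overline E)^\infty=\{u:(u,0)\in\overline{\cone(E\times\{1\})}\}$ \cite[Theorem 8.2]{R70}. So $K_r\in\mathcal E_r$, and Theorem \ref{thmfarkas}(i) is a criterion of depth $n+2$.

The generators of $\mathcal E_0$ have closed graphs. By Lemma \ref{lemcalc} and induction, every $E\in\mathcal E_{q-1}$ has $\sigma$-rank $2q-1$, so $E^{-1}(U)\in\Sig{2q}$ for $U$ open. The inclusion $\overline{E(g)}\subset\overline{E'(g)}$ says that every rational open ball meeting $E(g)$ also meets $E'(g)$, which is a $\Pii{2q+1}$ condition. A criterion of depth $q$ therefore defines a set of class at most $2q+1$. Theorem \ref{thmexact}(i) and (iii) give $2q+1\ge n+2$.
\end{pf}

\begin{remark}
The least depth is determined here only up to a factor of about two. Also, the restriction to Euclidean spaces is needed. Indeed, $\tau$ is consistent if and only if $\{g_k(x)-t_k\le0,\ k\in\N\}$ is consistent in $\R^n\times\R^{\N}$, and \cite[Corollary 5.1]{DGV23} tests this by membership in a single weak$^*$ closure in the dual of that space. Theorem \ref{thmexact} shows that this membership test has class $n+2$.
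\end{remark}

The phenomenon persists for linear systems with a fixed left-hand side. Let $(a_j)_{j\in\N}$ be a sequence in $\Q^n$ in which every rational vector occurs infinitely often. For $b\in\R^{\N\times\N}$, consider the system
\[
\sigma(b):=\{\langle a_j,x\rangle-t_k\le b_{kj},\ (k,j)\in\N^2\}
\]
in the unknown $(x,t)\in\R^n\times\R^{\N}$. Each inequality involves at most $n+1$ variables.

\begin{proposition}[Feasible right-hand sides]\label{proplin}
The set of all $b$ for which $\sigma(b)$ is consistent has class exactly $n+3$ in $\R^{\N\times\N}$ with the product topology.
\end{proposition}

\begin{pf}
The system $\sigma(b)$ is consistent if and only if the convex sets
\[
D_k(b):=\bigcup_{m\in\N}\{x\in\R^n:\langle a_j,x\rangle-b_{kj}\le m\text{ for all }j\}
\]
have a common point. The maps $D_k$ have $\sigma$-rank $1$. By Proposition \ref{propupper}(i) and \eqref{LH}, the class is at most $n+3$.

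Let $V\subset\Can$ be $\Pii{n+3}$ and not $\Sig{n+3}$. Let $(g^z)$ be the regular family in $\mathcal G_{n+1}$ given by Theorem \ref{thmlower}(i). By construction, $M(g^z)\subset\{0\}\times\R^n$. Choose $\alpha_j\in\Q$ so that $(\alpha_j,a_j)$ runs through $\Q^{n+1}$, and put $b_{kj}(z):=(g_k^z)^*(\alpha_j,a_j)$. The map $z\mapsto b(z)$ is continuous. Since $(g_k^z)^*$ is continuous,
\[
\sup_j\big(\langle a_j,x\rangle-b_{kj}(z)\big)=g_k^z(0,x)\qquad\text{for all }x\in\R^n.
\]
Hence $\sigma(b(z))$ is consistent if and only if $M(g^z)\ne\emptyset$, that is, if and only if $z\in V$. The set in the statement is therefore not $\Del{n+3}$, and its class is at least $n+3$.
\end{pf}

\end{document}
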